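\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\diam}{\mathrm{diam}(T)}
\newcommand{\maxdeg}{\mathrm{maxdeg}(T)}
\newcommand{\ltyp}{\ell_{\mathrm{typ}}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\gp}[2]{\langle #1,#2\rangle}

\title{The query complexity of testing properties of trees\\ in graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burova, Calvillo, Lugosi and Zwiernik gave tests for the diameter, maximum degree, number of leaves and typical distance of an $n$-vertex tree that is accessed through covariance queries. We improve all four of their bounds and prove lower bounds that match ours up to constant factors over wide ranges of the parameters. Our main result is that the diameter can be estimated within $\eta n$, with error probability $\epsilon$, from $O(\eta^{-2}\log(1/\epsilon))$ queries. The resulting test is optimal simultaneously in $n$, the threshold, the tolerance and $\epsilon$. For fixed tolerance and error probability, testing the number of leaves takes $\Theta(n)$ queries, testing whether the typical distance is at least $\ell_0$ takes $\Theta(n/\ell_0)$, and testing the maximum degree at the hardest threshold takes $\Theta(n^{3/2}/\log n)$.
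\end{abstract}

\section{Introduction}

A Gaussian graphical model records the conditional independences among $n$ variables in the zero pattern of their inverse covariance matrix. For very large $n$, reading the covariance matrix is already too expensive. Lugosi, Truszkowski, Velona and Zwiernik \cite{LTVZ} therefore proposed to request its entries adaptively and to count the requests. When the graph is a tree, correlations multiply along paths, and a request amounts to asking for a distance in a tree with unknown positive edge weights.

Reconstruction in this model is well understood. For trees of maximum degree $\Delta$ it takes $\Theta(n\Delta\log_\Delta n)$ queries; see Hein \cite{Hein}, King, Zhang and Zhou \cite{KZZ}, Bastide and Groenland \cite{BG}, and Devroye, Lugosi and Zwiernik \cite{DLZ}. Less is known about testing. Neykov, Lu and Liu \cite{NLL} studied tests of graph properties from samples, and Devroye, Lugosi and Zwiernik \cite{DLZtest} tested separation properties with covariance queries. The work closest to ours is that of Burova, Calvillo, Lugosi and Zwiernik \cite{BCLZ}, who showed that four parameters of a tree can often be tested with $o(n^2)$ queries. Their bounds are the best we know of. They describe the cost of particular procedures and come with no lower bounds for the problems.

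We determine the query complexity of these four problems. The table compares the bounds for fixed small tolerance and fixed error probability. Section~\ref{sec:results} gives the ranges of thresholds in which each entry holds.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Hypothesis & Queries used in \cite{BCLZ} & Optimal order\\ \hline
diameter $\ge D$ & $(n/D)^2\log^2 n$ & $(n/D)^2$\\
maximum degree $\ge\Delta$ & $\min\{n\Delta,n^2/\Delta\}\log n$ & $\min\{n\Delta,n^2/\Delta\}/\log n$\\
at least $\Lambda$ leaves & $n^2/\Lambda$ & $n$\\
typical distance $\ge\ell_0$ & at least $\min\{n,(n/\ell_0)^2\}$ & $n/\ell_0$
\end{tabular}
\end{center}

Except for the maximum degree, we also find the optimal dependence on the tolerance $\delta$ and on the error probability. For the diameter, this replaces $\delta^{-4}$ by $\delta^{-2}$. As in \cite{BCLZ}, the oracle is exact. Our lower bounds use unequal edge weights, and we make no claim about trees known to have unit weights.

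Section~\ref{sec:results} states the results, and Section~\ref{sec:diam} treats the diameter. Section~\ref{sec:labels} contains two lemmas used in the other lower bounds. Sections~\ref{sec:deg}, \ref{sec:leaves} and \ref{sec:typ} treat the maximum degree, the number of leaves and the typical distance.

\section{Problem setup and main results}\label{sec:results}

Let $T$ be an unknown tree on a known set $V$ of $n\ge2$ vertices, with unknown positive edge weights. A query $(u,v)$ returns the total weight $d(u,v)$ of the path $\overline{uv}$ from $u$ to $v$. In a Gaussian tree model, $d(u,v)$ is minus the logarithm of the squared correlation. Conversely, $(e^{-d(u,v)/2})_{u,v}$ is the covariance matrix of a Gaussian model on $T$. So both upper and lower bounds carry over to covariance queries.

Following \cite{BCLZ}, let $\ell(u,v)$ be the number of \emph{vertices} of $\overline{uv}$, and put
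\[
\diam=\max_{u,v}\ell(u,v),\qquad \ltyp=\frac1{n^2}\sum_{u,v\in V}\ell(u,v).
\]
Let $0<\delta<1$ and $0\le\epsilon\le1/3$, with $\log(1/0)=\infty$. A \emph{test} of the hypothesis that a parameter is at least an integer $\theta\in[1,n]$ must
\begin{itemize}
\item[(i)] accept with probability at least $1-\epsilon$ if the parameter is at least $\theta$;
\item[(ii)] reject with probability at least $1-\epsilon$ if it is less than $(1-\delta)\theta$.
\end{itemize}
We write $Q_{\rm diam}$, $Q_{\rm deg}$, $Q_{\rm leaf}$ and $Q_{\rm typ}$ for the least worst-case number of queries of a randomized adaptive test. Implied constants are absolute, except in the results on the maximum degree.

\subsection{Testing the diameter}

Consider $H_{\rm diam}:\ \diam\ge D$. With $g=\lfloor\delta D\rfloor+1$, the alternative is $\diam\le D-g$.

\begin{theorem}\label{thm:diam}
For $0<\eta\le1$ and $\epsilon>0$, one can estimate $\diam$ within $\eta n$, with probability at least $1-\epsilon$, using $O(\eta^{-2}\log(1/\epsilon))$ queries. For all $D,\delta,\epsilon$,
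\[
Q_{\rm diam}=O\left(\Big(\frac ng\Big)^2\min\Big\{g,\ \log\frac1\epsilon\Big\}\right).
\]
If $g+3\le D\le n/8$, a lower bound of the same order holds.
\end{theorem}

In particular, $O((n/(\delta D))^2\log(1/\epsilon))$ queries suffice, whereas \cite[Theorem 2.2]{BCLZ} uses order $(n/(\delta^2D))^2\log^2(n^2/\epsilon)$. When $D$ is proportional to $n$, our bound does not grow with $n$. The test for $\epsilon=0$ is deterministic, so in the stated range the deterministic complexity is $\Theta(n^2/g)$.

\subsection{Testing the maximum degree}

Consider $H_{\rm deg}:\ \maxdeg\ge\Delta$.

\begin{theorem}\label{thm:deg}
Fix $\delta\in(0,1)$, $\epsilon\in(0,1/3]$ and $\alpha\in(0,1/2)$. As $n\to\infty$, uniformly over $n^\alpha\le\Delta\le n^{1-\alpha}$,
\[
Q_{\rm deg}=\Theta\left(\frac{\min\{n\Delta,\ n^2/\Delta\}}{\log n}\right).
\]
The maximum of $Q_{\rm deg}$ over all $1\le\Delta\le n$ is $\Theta(n^{3/2}/\log n)$.
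\end{theorem}

Thus the exponent in the bound $O(n^{3/2}\log n)$ of \cite{BCLZ} is correct, and exactly a factor $\log^2n$ can be saved.

\subsection{Testing the number of leaves}

Let $L$ be the number of leaves of $T$, and consider $H_{\rm leaf}:\ L\ge\Lambda$.

\begin{theorem}\label{thm:leaves}
For all $\Lambda,\delta,\epsilon$,
\[
Q_{\rm leaf}=O\left(n\min\Big\{\Lambda,\ \frac1{\delta^2}\log\frac1\epsilon\Big\}\right).
\]
If $\delta\le1/4$ and $16\le\Lambda\le n/8$, a lower bound of the same order holds.
\end{theorem}

This saves a factor of order at least $n/\Lambda$ over \cite[Theorem 2.4]{BCLZ}.

\subsection{Testing the typical distance}

Consider $H_{\rm typ}:\ \ltyp\ge\ell_0$.

\begin{theorem}\label{thm:typ}
For all $\ell_0,\delta$ and $\epsilon>0$,
\[
Q_{\rm typ}=O\left(\frac{n}{\ell_0\delta^2}\log\frac1\epsilon\right).
\]
There is an absolute constant $C$ such that a lower bound of the same order holds whenever $C\le\ell_0\le n/C$ and $\sqrt{\log(1/\epsilon)/n}\le\delta\le1/C$.
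\end{theorem}

The upper bound is elementary. Unlike \cite[Theorem 2.5]{BCLZ}, it does not involve the diameter.

\subsection{From testing to estimation}

Three of the procedures give estimators at no additional order of cost.

\begin{corollary}
Let $\epsilon>0$. There are procedures that, with probability at least $1-\epsilon$, estimate $\diam$, $L$ and $\ltyp$ with relative error at most $\delta$ and use, respectively,
\[
O\Big(\frac{n^2}{\delta^2\,\diam^2}\log\frac1\epsilon\Big),\qquad
O\Big(\frac n{\delta^2}\log\frac1\epsilon\Big),\qquad
O\Big(\frac n{\delta^2\ltyp}\log\frac1\epsilon\Big)
\]
queries.
\end{corollary}

\begin{proof}
It suffices to achieve the accuracy and the cost, without the logarithm, with probability $0.9$. One then runs $O(\log(1/\epsilon))$ copies in parallel until three quarters have stopped, and returns the median of their outputs.

The estimator of $L$ is in Section~\ref{sec:leaves}. For $\ltyp$, apply the same waiting-time estimator to the trials of Section~\ref{sec:typ}. For $D_*=\diam$, compute the statistic $\widehat D_N$ of \eqref{eq:Dhat} with $N=\lceil C4^i/\delta^2\rceil$ for $i=0,1,\dots$, and return the first value that is at least $n2^{-i}$. By \eqref{eq:Dhat} and Markov's inequality, the probability of stopping while $n2^{-i}>100D_*$ is at most $0.02$. At most nine stages have $D_*/4<n2^{-i}\le100D_*$. For large $C$, all of them have error at most $\delta D_*/2$ with probability $0.99$, and then the procedure stops by the last of them. The expected cost up to that stage is $O((n/(\delta D_*))^2)$, so Markov's inequality finishes the proof.
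\end{proof}

\subsection{Rooted trees}

Given a root $r$, write $x\preceq y$ if $x\in\overline{ry}$, and let $x\wedge y$ be the lowest common ancestor. The \emph{product}
\[
\gp xy=\tfrac12\big(d(r,x)+d(r,y)-d(x,y)\big)=d(r,x\wedge y)
\]
costs at most three queries, and $x\preceq y$ if and only if $\gp xy=\gp xx$.

For nonempty $A\subseteq V$, let $U_A=\bigcup_{a\in A}\overline{ra}$. We call the components of $T-U_A$ \emph{pieces}. A piece consists of a vertex and all its descendants, so it is an interval in any depth-first preorder. Suppose that $a$ maximizes $\gp x\cdot$ on $A$. Since the two smallest products among any three vertices are equal,
\begin{equation}\label{eq:products}
\gp xb=\min\{\gp xa,\gp ab\}\qquad\text{for all }b\in A.
\end{equation}
Moreover, $x\in U_A$ if and only if $x\preceq a$. Otherwise the piece of $x$ is attached to $U_A$ at $x\wedge a$, and
\begin{equation}\label{eq:piece}
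y\text{ lies in the piece of }x\iff\gp xy>\gp xa.
\end{equation}

\section{Diameter}\label{sec:diam}

The main task is to find a vertex that is almost as many steps from the root as possible. We show that in a sample of $N$ vertices this can be done, up to $O(\sqrt N)$ sample points, with only $O(N)$ queries. The method is recursive. A piece that holds a fraction $p$ of the sample is passed a new sample of size about $p^2N$. This preserves the absolute accuracy, while the total sample size decreases geometrically.

For a probability measure $\mu$ on $V$, put
\[
h_\mu(v)=\mu(\overline{rv}),\qquad \loss_\mu(a)=\max_vh_\mu(v)-h_\mu(a).
\]
We identify a nonempty multiset $S$ with its empirical measure. All draws are independent and made with replacement.

\begin{lemma}\label{lem:dkw}
Let $S$ consist of $N\ge1$ draws from $\mu$. For any random vertex $a$, possibly depending on $S$,
\[
\E\,\loss_\mu(a)\le\E\,\loss_S(a)+6/\sqrt N.
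\]
\end{lemma}

\begin{proof}
Let $i(x)$ be the preorder number of $x$, and let $o(x)=\max\{i(y):x\preceq y\}$. Then
\[
\mathbf 1\{x\preceq v\}=\mathbf 1\{i(x)\le i(v)\}-\mathbf 1\{o(x)\le i(v)-1\},
\]
so $h_\mu$ is a difference of two distribution functions. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the uniform error of an empirical distribution function exceeds $y$ with probability at most $2e^{-2Ny^2}$. Its mean is therefore at most $\sqrt{\pi/(2N)}$. Hence $\E\max_v|h_S(v)-h_\mu(v)|\le3/\sqrt N$, and the two losses differ by at most twice this maximum.
\end{proof}

The next lemma chooses among the results of the recursive calls without a union bound. It uses known ideas: elimination rounds of increasing accuracy \cite{FRPU,EMM} and grouping by variance \cite{LTZ,ZT}.

\begin{lemma}\label{lem:select}
Let $m\ge1$. Suppose that each item $i$ has a known offset $b_i$, a known weight $w_i\ge1/m$, and a coin of unknown bias $\theta_i$, where $\sum_iw_i\le3$. Call $v_i=b_i+\min\{\theta_i,w_i\}$ its value. With $O(m^2)$ tosses one can select an item $I$ such that $\E[\max_iv_i-v_I]\le C_0/m$, for an absolute constant $C_0$.
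\end{lemma}

\begin{proof}
After $s$ tosses with empirical mean $\widehat\theta_i$, estimate $v_i$ by $b_i+\min\{\widehat\theta_i,w_i\}$. The mean absolute error is at most $\sqrt{w_i/s}$. For $\theta_i\le w_i$ this follows from the variance of $\widehat\theta_i$. For $\theta_i\ge w_i$ the error is $(w_i-\widehat\theta_i)_+$, whose mean decreases with $\theta_i$.

For $t\ge0$, let class $t$ consist of the $q_t$ items with $3\cdot2^{-t-1}<w_i\le3\cdot2^{-t}$. Then $\sum_tq_t2^{-t}\le2$. Nonempty classes have $2^t\le3m$, so the roundings below cost only a constant factor.

Hold a knockout tournament in each class. In round $j=0,1,\dots$, pair up the survivors, with at most one bye. Toss the coin of each contestant $\lceil m^22^{-t+j/2}\rceil$ times afresh, and keep the item with the larger estimate in each pair. A round that is played has at most $2q_t2^{-j}$ contestants, so the total number of tosses is
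\[
O\Big(m^2\sum_tq_t2^{-t}\sum_j2^{-j/2}\Big)=O(m^2).
\]
In round $j$, the best surviving value of a class drops by at most the sum of the two errors in the match of its best survivor. The expected drop is at most $2\sqrt3\,2^{-j/4}/m$. Summing over $j$, the class of an optimal item has a winner whose expected value is $\max_iv_i-O(1/m)$.

Finally, toss the coin of the winner of class $t$ another $\lceil m^22^{-t/2}\rceil$ times, and select the winner with the largest new estimate. This takes $O(m^2)$ tosses. The further loss is at most the sum of all the errors, whose mean is at most $\sum_t\sqrt3\,2^{-t/4}/m=O(1/m)$.
\end{proof}

\subsection{Diameter testing procedure}

\noindent\textbf{Procedure \textsc{Deep}$(S)$.} The input is a multiset $S$ of $N\ge1$ vertices. Put $m=\lceil\sqrt N\rceil$, so that $m^2\le2N$.
\begin{enumerate}
\item Draw $126$ pivots from $S$, and let $U$ be the union of their paths to $r$. Compute the product of every element of $S$ with every pivot. For a piece $P$ of $T-U$, let $b_P$ be the value of $h_S$ at the vertex to which $P$ is attached.
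\item Draw $m$ elements of $S$ and use \eqref{eq:piece} to group those outside $U$ by piece. Let $k_P$ be the number that fall in $P$.
\item For each $P$ with $k_P\ge1$, draw $16mk_P$ new elements of $S$, and let $S_P$ be the multiset of those in $P$. Put $a_P=\textsc{Deep}(S_P)$. If $S_P$ is empty, take instead for $a_P$ an element of $P$ found in step 2.
\item Apply Lemma~\ref{lem:select} and return the selected vertex. The items are as follows. Each $a_P$ has offset $b_P$ and weight $2k_P/m$. Its coin draws $x$ from $S$ and shows heads if $x\notin U$ and $x\preceq a_P$. One further item is a pivot $z$ maximizing $h_S$ among the pivots, with offset $h_S(z)$, weight $1/m$ and bias $0$.
\end{enumerate}

The offsets are known from step 1. Indeed, if $x\in P$ and the pivot $z'$ maximizes $\gp x\cdot$, then $b_P$ is the fraction of $y\in S$ with $y\preceq z'$ and $d(r,y)\le\gp x{z'}$. Note also that the value of every item is at most $h_S$ at that vertex.

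\begin{lemma}\label{lem:deep}
The procedure makes $O(N)$ queries in expectation, and its output $a$ satisfies $\E\,\loss_S(a)\le C_1/\sqrt N$, where $C_1=14+2C_0$.
\end{lemma}

\begin{proof}
No $S_P$ contains a pivot, so we may use induction on the number of distinct vertices in $S$. Let $p_P$ be the fraction of $S$ that lies in $P$.

\emph{Cost.} We use a depth-first spacing argument, as in \cite[Lemma 4.1]{DLZ}. The quantity $\E\sum_Pp_P^2$ is the probability that two further draws from $S$ lie in the same piece. Sort these two draws and the pivots in preorder, breaking ties at random. If the two draws share a piece, they are adjacent in this list of length $128$. By exchangeability, they are adjacent with probability $2/128$. Therefore
\[
\E\sum_P|S_P|=16m^2\,\E\sum_Pp_P^2\le N/2.
\]
Outside the recursive calls, at most $C'N$ queries are made, for an absolute constant $C'$. By induction the expected total is at most $C'N+2C'\cdot N/2=2C'N$.

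\emph{Loss.} Condition on the pivots. Choose $v^*\in S$ maximizing $h_S$ over $V$, and let $Y$ be $h_S(v^*)$ minus the largest value of an item. By Lemma~\ref{lem:select}, $\E\,\loss_S(a)\le\E Y+C_0/m$. If $v^*\in U$, the pivot item gives $Y=0$.

Otherwise $v^*$ lies in a piece $P$ with $p=p_P>0$. Let $\mu$ be the measure $S$ conditioned on $P$, so that $h_S=b_P+ph_\mu$ on $P$. The pivot item has value at least $b_P$, hence $Y\le p$ always. By Chebyshev's inequality, $\PP(k_P<mp/2)\le4/(mp)$. This event therefore contributes at most $4/m$ to $\E Y$.

Now condition on a value $k_P\ge mp/2$. The weight of $a_P$ is at least $p$, so its value equals $h_S(a_P)$, and $Y\le p\,\loss_\mu(a_P)$. Given $N'=|S_P|$, the multiset $S_P$ consists of $N'$ draws from $\mu$. The induction hypothesis and Lemma~\ref{lem:dkw} give
\[
\E[\loss_\mu(a_P)\mid N']\le(C_1+6)\sqrt{2/(N'+1)},
\]
and this also holds trivially for $N'=0$. The variable $N'$ is binomial with mean at least $8m^2p^2$, and a binomial variable satisfies $\E[1/(N'+1)]\le1/\E N'$. By Jensen's inequality, the conditional mean of $Y$ is at most $(C_1+6)/(2m)$. Altogether,
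\[
\E\,\loss_S(a)\le\frac{4+(C_1+6)/2+C_0}{m}=\frac{C_1}m.\qedhere
\]
\end{proof}

\noindent\textbf{Test statistic.} We use the classical double sweep. Take any root $r$, and let $a$ be the output of \textsc{Deep} on $N$ uniform vertices. Then take $a$ as the root, and let $b$ be the output on $N$ new uniform vertices. Let $\widehat D_N$ be $n$ times the fraction of $N$ further uniform vertices $x$ that lie on $\overline{ab}$, that is, satisfy $d(a,x)+d(x,b)=d(a,b)$.

\subsection{Proof of Theorem~\ref{thm:diam}}

\paragraph{Step 1: The randomized test.}
Put $e(u)=\max_v\ell(u,v)$, and let $\overline{xy}$ be a longest path. The four-point condition for the graph distance gives
\[
\ell(x,y)+\ell(r,a)\le\max\{\ell(r,x)+\ell(a,y),\ \ell(r,y)+\ell(a,x)\}\le e(r)+e(a).
\]
Hence, for any vertices $r,a,b$,
\begin{equation}\label{eq:sweep}
0\le\diam-\ell(a,b)\le\big(e(r)-\ell(r,a)\big)+\big(e(a)-\ell(a,b)\big).
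\end{equation}
For uniform $\mu$ we have $h_\mu(v)=\ell(r,v)/n$. By Lemmas~\ref{lem:dkw} and \ref{lem:deep}, each of the two terms on the right has mean at most $(C_1+6)n/\sqrt N$. Given $a$ and $b$, the statistic has mean $\ell(a,b)$ and variance at most $n^2/N$. Thus
\begin{equation}\label{eq:Dhat}
\E\widehat D_N\le\diam,\qquad\E|\widehat D_N-\diam|\le(2C_1+13)\frac n{\sqrt N},
\end{equation}
and the expected cost is $O(N)$.

Take $N=\lceil C/\eta^2\rceil$ with $C$ large, and abort a run, returning $0$, if it exceeds twenty times the bound on its expected cost. By Markov's inequality, a run has error at most $\eta n$ with probability at least $0.9$. The median of $O(\log(1/\epsilon))$ runs is the required estimator. To test $H_{\rm diam}$, put $\eta=g/(3n)$ and accept if the estimate exceeds $D-g/2$.

\paragraph{Step 2: The deterministic test.}
We adapt the deletion rule of Misra and Gries \cite{MG}. Let $s=\lfloor2n/g\rfloor+1$ and fix a root $r$. We maintain a set $A$, initially empty, together with all products within $A$. A \emph{tip} is an element of $A$ with no proper descendant in $A$. The number of tips is the largest size of an antichain in $A$, so it grows by at most one under an insertion and does not grow under deletions.

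Insert the vertices of $V$ one at a time. For a new vertex $x$, compute its products with the tips. The maximum of $\gp x\cdot$ on $A$ is attained at a tip, so \eqref{eq:products} supplies the other products. After each insertion, as long as there are $s$ tips, delete all $s$ of them. This takes $O(ns)$ queries in total.

There are at most $n/s$ rounds of deletion, and each removes at most one vertex from any path starting at $r$. At the end, let $a$ be an element of $A$ with the most ancestors in $A$, or $a=r$ if $A$ is empty. Then $e(r)-\ell(r,a)\le n/s<g/2$. Repeat with root $a$ to obtain $b$. By \eqref{eq:sweep}, $\diam-g<\ell(a,b)\le\diam$. Compute $\ell(a,b)$ with $2n$ queries, and accept if it exceeds $D-g$. This test never errs and uses $O(n^2/g)$ queries.

\paragraph{Step 3: The lower bound.}
Take a path with $D-g-1\ge2$ vertices and unit weights, and let $c$ be one of its ends. Call the other vertices $x_1,\dots,x_M$, where $M=n-(D-g-1)$. For $K\subseteq[M]$, define $T_K$ as follows. The $x_i$ with $i\in K$ form, in increasing order, a path hanging from $c$. The other $x_i$ are leaves adjacent to $c$. The weights are such that $d(c,x_i)=i$.

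The tree $T_\emptyset$ has diameter $D-g$, while $T_K$ has diameter at least $D$ if $|K|\ge k:=g+1$. The two metrics differ only on pairs $\{x_i,x_j\}$ with distinct $i,j\in K$.

Put each index in $K$ independently with probability $\rho=4k/M$. Since $k/M\le D/n\le1/8$ and $M\ge7n/8$, we have $\rho\le\min\{1/2,10g/n\}$. By the Chernoff bound, $\PP(|K|<k)\le e^{-k}$.

Fix the coins of a test with $q$ queries and run it on $T_\emptyset$. For each queried pair, the event that it does not lie inside $K$ is decreasing. By Harris's inequality all these events hold with probability at least $(1-\rho^2)^q$, and then the run on $T_K$ is identical. Considering the probability of rejecting $T_K$, we get
\[
(1-\epsilon)(1-\rho^2)^q\le\epsilon+e^{-k}.
\]
Let $u=\min\{k,\log(1/\epsilon)\}$. As $\epsilon\le1/3$ and $k\ge2$,
\[
2\rho^2q\ge\log\frac2{3(\epsilon+e^{-k})}\ge\max\{0.35,\ u-\log3\}\ge u/5.
\]
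Thus $q=\Omega((n/g)^2u)$, as claimed.\qed

\section{Hiding vertices behind random labels}\label{sec:labels}

The remaining lower bounds use the fact that it takes about $k$ queries to place a vertex in one of $k$ similar branches. The same fact underlies the reconstruction lower bounds of \cite{KZZ,BG}.

Suppose that $M$ \emph{free} vertices have independent uniform labels $\sigma(x)\in[k]$, and that some other vertices have fixed, known labels. A \emph{label question} asks whether two distinct vertices have the same label. A positive answer also reveals that label. A free vertex is \emph{matched} once it has appeared in a question with a positive answer.

\begin{lemma}\label{lem:match}
An adaptive algorithm that asks at most $q$ label questions, and has no other information about $\sigma$, matches at most $8q/k$ vertices in expectation.
\end{lemma}

\begin{proof}
Call a free vertex \emph{fresh} if it has appeared in fewer than $k/2$ questions, all answered negatively. Given the history and all other labels, the label of a fresh vertex is uniform on a set of more than $k/2$ values. So a question involving a fresh vertex is answered positively with conditional probability at most $2/k$. Such questions match at most $4q/k$ vertices in expectation. Every other matched vertex appears in at least $k/2$ questions, and there are at most $4q/k$ of these.
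\end{proof}

Now give each free vertex a bit, and let $\beta\in\{0,1\}^M$ list the bits. A family of weighted trees $T_{\sigma,\beta}$ \emph{hides its bits} if every distance query can be answered by asking at most one label question about the two vertices and then, only if the answer is positive, reading the bits of those that are free.

\begin{lemma}\label{lem:bits}
Let the family $T_{\sigma,\beta}$ hide its bits, and let $g,w$ be integers with $1\le g\le w\le M/4$. Consider a procedure with at most $q$ queries. Suppose that one of its outputs has probability at least $3/5$ whenever $\beta$ has $w$ ones, and at most $\epsilon\le1/3$ whenever $\beta$ has $w+g$ ones. Here probabilities are over $\sigma$ and the coins. Then
\[
q=\Omega\Big(kM\min\Big\{1,\ \frac w{g^2}\log\frac1\epsilon\Big\}\Big).
\]
\end{lemma}

\begin{proof}
Regard $\sigma$ as internal randomness. By Lemma~\ref{lem:match}, we obtain an algorithm that reads at most $\tau=8q/k$ distinct bits in expectation, for every $\beta$. We may assume $\tau\le M/100$. Let $\PP$ and $\PP'$ describe its run on a uniform string with $w$ and $w+g$ ones, respectively. Abort it once it has read at least $M/4$ bits or seen at least $w/2$ ones.

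After $t<M/4$ bits, of which $j<w/2$ were ones, the next bit is a one with probability $p=(w-j)/(M-t)$ under $\PP$, and $p'=(w+g-j)/(M-t)$ under $\PP'$. As $p\le4w/(3M)$, Markov's inequality gives
\[
\PP(\text{abort})\le\frac{4\tau}M+\frac2w\cdot\frac{4w\tau}{3M}\le0.07.
\]
So the event that the given output is produced without aborting has probability at least $1/2$ under $\PP$, and at most $\epsilon$ under $\PP'$. Each bit read contributes to the Kullback--Leibler divergence at most
\[
\frac{(p-p')^2}{p'(1-p')}=\frac{g^2}{(w+g-j)(M-t-w-g+j)}\le\frac{8g^2}{wM}.
\]
The chain rule and the data processing inequality now give
\[
\frac{8g^2\tau}{wM}\ge\frac12\log\frac1{4\epsilon(1-\epsilon)}=\Omega\Big(\log\frac1\epsilon\Big).
\]
For $\epsilon=0$ this is a contradiction, so in that case $\tau>M/100$.
\end{proof}

\section{Maximum degree}\label{sec:deg}

In this section $n$ is large and constants may depend on $\alpha,\delta,\epsilon$. The degree of a vertex is the number of branches at it, so estimating it from a sample is a support size problem. Valiant and Valiant \cite{VV} discovered that such problems need a logarithmic factor fewer samples than the size of the support. We follow the polynomial approach of Wu and Yang \cite{WY} for both the estimator and the hard priors; see also Orlitsky, Suresh and Wu \cite{OSW} for related estimators. The additional work is to handle all vertices at once when the branch of a sample point can only be learned through queries.

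We first need a form of the insertion step of Hein \cite{Hein}.

\begin{lemma}\label{lem:locate}
Let $2\le\Delta\le n$, and suppose that all products within a nonempty set $A$ are known. There is a procedure that, given $x\in V$, finds a maximizer of $\gp x\cdot$ on $A$. If $\maxdeg\le\Delta$, it uses $O(\min\{|A|,\Delta\log_\Delta n\})$ queries.
\end{lemma}

\begin{proof}
The products determine the weighted rooted tree $U_A$ up to vertices outside $A$ with one child. So we can list $A$ in a depth-first preorder. We maintain an interval $A'$ of this list that contains a maximizer, starting from $A'=A$.

If $|A'|\le\Delta$, compare $x$ with all of $A'$. Otherwise, compare $x$ with every $\lceil|A'|/\Delta\rceil$-th element, and let $a$ be the best of these. The elements better than $a$ are exactly those in the subtree of the child of $x\wedge a$ that leads to $x$, if there is such a child. The vertex $x\wedge a$ is the point of $\overline{ra}$ at depth $\gp xa$, so we know how the subtrees of its children divide $A'$. Compare $x$ with one element of each part. If none is better than $a$, return $a$. Otherwise continue with the part of the better element. That part is an interval avoiding the first batch of comparisons, so it has fewer than $|A'|/\Delta$ elements.

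There are at most $1+\log_\Delta n$ rounds, each with at most $\Delta+\maxdeg$ comparisons. No comparison needs to be repeated, which gives the bound $O(|A|)$.
\end{proof}

\subsection{Maximum degree testing procedure}

Fix any root $r$ and put
\[
\gamma=\frac\delta8,\quad J=\Big\lfloor\frac\alpha8\log_2n\Big\rfloor,\quad\rho=\frac1{\gamma^4J},\quad\kappa=\frac{n^{\alpha/2}}\Delta,\quad\phi(j)=(-1)^{j-1}\binom{J+1}j.
\]
\begin{enumerate}
\item Let $A$ consist of $r$ and $\lceil10n/\Delta\rceil$ uniform vertices. Find all products within $A$ by inserting its elements one at a time, using Lemma~\ref{lem:locate} and \eqref{eq:products}.
\item Form a multiset $X$ in which the vertices have independent Poisson$(\rho)$ multiplicities, and apply Lemma~\ref{lem:locate} to each element. For $v\in U_A$, list as $X_v$ the elements of $X$ in pieces attached to $v$. Here $v$ is identified by its position in $U_A$; its name is not needed.
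\item For an entry $x$ of $X_v$, let $j(x)$ count the entries from $x$ onwards, including $x$, that lie in the piece of $x$. Mark each entry independently with probability $\kappa$. From each marked $x$, scan forward using \eqref{eq:piece} until $J+1$ further entries of its piece are found or the list ends. This determines $\phi(j(x))$, because $\phi(j)=0$ for $j\ge J+2$.
\end{enumerate}
Counting later occurrences in this way is a device of Alon, Matias and Szegedy \cite{AMS}.

\medskip\noindent\textbf{Degree statistic.} Let $c_A(v)$ be the number of children of $v$ in $U_A$, and put
\[
\widehat c(v)=c_A(v)+\frac1\kappa\sum_{x\in X_v\text{ marked}}\phi(j(x)).
\]

\noindent\textbf{Decision rule.} Accept if $\widehat c(v)>(1-\delta/2)\Delta$ for some $v\in U_A$. Also stop and accept if the number of queries reaches $Cn\min\{\Delta,n/\Delta\}/\log n$, for a large constant $C$. Otherwise reject.

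\subsection{Proof of Theorem~\ref{thm:deg}}

\paragraph{Step 1: Accuracy of the statistic.}
Ignore the query budget and condition on $A$. A piece $P$ contains $N_P\sim\mathrm{Poisson}(\lambda)$ entries, where $\lambda=\rho|P|\ge\rho$. It contributes $W_P=\kappa^{-1}\sum_{j=1}^{N_P}\xi_{P,j}\phi(j)$, where the $\xi_{P,j}$ are independent Bernoulli$(\kappa)$ variables. The $W_P$ are independent. Since $\sum_{j=1}^N\phi(j)=1-(-1)^N\binom JN$,
\[
\E W_P=1-e^{-\lambda}L_J(\lambda),\qquad\text{where }L_J(\lambda)=\sum_{j=0}^J\binom Jj\frac{(-\lambda)^j}{j!}
\]
is the Laguerre polynomial. We use two classical facts about the Bessel function $\mathcal J_0$ \cite[Sections 5.4 and 7.31]{Szego}:
\[
e^{-\lambda}L_J(\lambda)=\int_0^\infty\frac{e^{-t}t^J}{J!}\,\mathcal J_0(2\sqrt{\lambda t})\,dt,\qquad|\mathcal J_0(y)|\le y^{-1/2}\quad(y>0).
\]
The mean of $1/t$ under the density $e^{-t}t^J/J!$ is $1/J$. So Jensen's inequality gives $|\E W_P-1|\le(\lambda J)^{-1/4}\le\gamma$.

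Let $F=\sum_{j\ge1}|\phi(j)|\le2n^{\alpha/8}$. Then $|W_P|\le F/\kappa$ and $\E|W_P|\le F$, so $\E W_P^2\le F^2/\kappa$. The number $c(v)$ of children of $v$ in $T$ equals $c_A(v)$ plus the number of pieces attached to $v$. Put $\bar c(v)=\max\{c(v),\Delta\}$. By Bernstein's inequality,
\[
\PP\big(|\widehat c(v)-c(v)|>2\gamma\bar c(v)\big)\le2\exp\big(-\Omega(\bar c(v)\kappa/F^2)\big)\le2\exp\big(-\Omega(n^{\alpha/4})\big).
\]
Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:chat}
|\widehat c(v)-c(v)|\le\delta\bar c(v)/4\qquad\text{for all }v\in U_A.
\end{equation}

\paragraph{Step 2: Behavior under $H_{\rm deg}$.}
Some vertex $v$ has $c(v)\ge\Delta-1$. With probability at least $1-e^{-10}$, the set $A$ contains $v$ or one of its children, so $v\in U_A$. Then \eqref{eq:chat} gives $\widehat c(v)\ge(1-\delta/4)\Delta-1$, and the test accepts. Exhausting the budget also leads to acceptance.

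\paragraph{Step 3: Behavior under the alternative.}
Now \eqref{eq:chat} gives $\widehat c(v)\le(1-3\delta/4)\Delta$ for all $v$, and it remains to bound the cost. We have $|A|+\E|X|=O(n/\log n)$ and $\log_\Delta n\le1/\alpha$. So the first two steps of the procedure take $O(n\min\{\Delta,n/\Delta\}/\log n)$ queries in expectation.

If all entries were marked, an entry of $X_v$ would be visited by at most $J+1$ scans from each of the at most $\Delta$ pieces at $v$. The expected cost of the scans is therefore
\[
O(\kappa J\Delta\,\E|X|)=O(n^{1+\alpha/2}).
\]
This is negligible because $\min\{\Delta,n/\Delta\}\ge n^\alpha$. For large $C$, the budget is reached with probability at most $1/10$. A majority vote over a constant number of runs brings the error below $\epsilon$.

For the maximum over all thresholds, use this test with $\alpha=1/4$. If $\Delta>n^{3/4}$, use instead the test of \cite[Theorem 2.3]{BCLZ}, which costs $O(n^2\log n/\Delta)$. If $2\le\Delta<n^{1/4}$, reconstruct $T$ by inserting all vertices with Lemma~\ref{lem:locate}, and accept if this exceeds the $O(n\Delta\log n)$ queries that suffice when $\maxdeg\le\Delta$. Both costs are $O(n^{5/4}\log n)$, and $\Delta=1$ is trivial.

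\paragraph{Step 4: Two priors.}
We turn to the lower bound. This step is a version of the moment matching construction of \cite{WY}. Reset the parameters to
\[
K=8\Delta,\quad R=\frac{32}{1-\delta},\quad J=\lceil\log_2K\rceil,\quad B=5RJ^2,\quad\rho=\frac J{8eB},\quad t=\lfloor\rho K/2\rfloor,
\]
so that $t=\Theta(K/\log n)$. Let $\mathcal T_J$ be the Chebyshev polynomial. By its extremal property, every polynomial $f$ of degree at most $J$ satisfies
\[
|f(1)|\le\mathcal T_J\Big(1+\frac{2(R-1)}{B-R}\Big)\max_{[R,B]}|f|\le2\max_{[R,B]}|f|.
\]
Here we used $\mathcal T_J(1+1/(2J^2))\le\cosh1<2$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[R,B]$, of total variation at most $2$, with $\int f\,d\nu=f(1)$ for all such $f$.

The measure $\nu_+$ and the measure $\nu_-$ with a unit atom added at $1$ have the same mass, which lies in $[1,3/2]$, and the same first $J$ moments. Normalize them to probability measures $\mu_0$ and $\mu_1$. Let $Z_i$ have law $y^{-1}\mu_i(dy)$ on $[1,B]$, with the remaining mass at $0$. Then $Z_0$ and $Z_1$ have mean $1$ and the same first $J$ moments, and
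\[
\PP(Z_0>0)\le1/R,\qquad\PP(Z_1=1)\ge2/3.
\]

A \emph{palette of type $i$} is the random distribution on $K$ colours whose probabilities are proportional to $K$ independent copies of $Z_i$, called its weights. If all weights vanish, it is a point mass. We need three properties.
\begin{itemize}
\item[(a)] With probability $1-e^{-\Omega(\Delta)}$, a palette of type $0$ is supported on at most $(1-\delta)\Delta/2$ colours.
\item[(b)] With probability $1-o(1)$, a sequence of $2K$ draws from a palette of type $1$ contains at least $\Delta$ colours.
\item[(c)] The laws of $t$ draws from a palette of type $0$ and of type $1$, averaged over the palette, are at total variation distance $o(1)$.
\end{itemize}
Property (a) is the Chernoff bound. For (b), Chebyshev's inequality shows that with probability $1-o(1)$ at least $K/2$ weights equal $1$ and the weights sum to at most $2K$. Each colour of weight $1$ then appears with probability at least $1-1/e$. So the number of colours seen has mean at least $2\Delta$. Its variance is at most its mean, since the indicators of appearance are negatively correlated. This gives (b).

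For (c), let $N_i$ be Poisson with random mean $\rho Z_i$. Expanding the exponential and cancelling the first $J$ moments gives
\[
\sum_{s\ge0}|\PP(N_0=s)-\PP(N_1=s)|\le\sum_{j>J}\frac{(2\rho B)^j}{j!}\le\sum_{j>J}4^{-j}\le K^{-2}.
\]
So vectors of $K$ independent copies of $N_0$ and of $N_1$ are at distance at most $1/K$. The sum of either vector has mean $\rho K$ and variance at most $K(\rho+\rho^2B)$, so it is at least $t$ with probability $1-o(1)$. List the colours in random order with these multiplicities. Given the weights and the sum, the list consists of independent draws from the palette. Keeping its first $t$ terms proves (c).

\paragraph{Step 5: The lower bound.}
Put
\[
k=\Big\lfloor\min\Big\{\frac{(1-\delta)\Delta}2,\ \frac n{8K}\Big\}\Big\rfloor,\qquad G=\Big\lfloor\frac n{8Kk}\Big\rfloor,
\]
so that $n/(16K)\le Gk\le n/(8K)$. Start from a known tree with unit weights: a path of $G$ vertices, each adjacent to its own group of $k$ \emph{hubs}, labelled $1,\dots,k$. Give each hub an independent palette.

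The other vertices $x_1,\dots,x_M$, where $M\ge n/2$, are free. Each independently chooses a uniform group and a uniform label $\sigma(x_i)$, which together specify a hub. It then draws a colour from the palette of that hub. Vertices with the same hub and colour form a path hanging from the hub, with $x_i$ at distance $i$ from the hub. Thus the degree of a hub is one more than the number of colours used at it.

Under $\PP_0$ let all palettes have type $0$. Under $\PP_h$ let hub $h$ alone have type $1$. By (a) and a union bound, the alternative holds with $\PP_0$-probability $1-o(1)$. A hub receives at least $4K$ vertices on average, and so at least $2K$ with probability $1-o(1)$. By (b), $H_{\rm deg}$ holds with $\PP_h$-probability $1-o(1)$. The acceptance probabilities of a test under $\PP_0$ and $\PP_h$ therefore differ by at least $1/3-o(1)$.

Reveal the groups to the test. Distances to the $G$ path vertices and distances between different groups are then known. Any other query can be answered by one label question, followed, if the answer is positive, by reading the colours of the free vertices involved. To apply Lemma~\ref{lem:match}, draw in advance a colour for each pair consisting of a free vertex and a hub. This table is independent of $\sigma$, so we may condition on it and on the groups. It follows that a test with $q$ queries matches at most $8q/k$ vertices in $\PP_0$-expectation. Choose a hub $h$ at which it matches at most $8q/(k\cdot Gk)$ in $\PP_0$-expectation.

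The run has the same law if each hub deals out a sequence of draws from its palette to its vertices in the order in which they are matched. By (c), we can couple $\PP_0$ and $\PP_h$ so that the first $t$ draws at $h$ agree with probability $1-o(1)$, while the groups, labels, coins and draws at other hubs are shared. When these $t$ draws agree, the two runs coincide unless the $\PP_0$-run matches more than $t$ vertices at $h$. By Markov's inequality,
\[
\frac13-o(1)\le\frac{8q}{k\cdot Gk\cdot t}.
\]
Since $Gk\cdot t=\Omega(n/\log n)$ and $k=\Omega(\min\{\Delta,n/\Delta\})$, this is the claimed bound. The choice $\Delta=\lceil\sqrt n\rceil$ gives $\Omega(n^{3/2}/\log n)$.\qed

\section{Number of leaves}\label{sec:leaves}

The test of \cite{BCLZ} spends $n$ queries on each sampled vertex to decide whether it is a leaf. Searching for a descendant in order of depth lowers the average cost to at most $L$.

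\subsection{Number-of-leaves testing procedure}

Take as the root $r$ a vertex farthest in the metric $d$ from an arbitrary vertex. This is a leaf. List the vertices as $v_1=r,v_2,\dots,v_n$ in nondecreasing order of $d(r,\cdot)$. So far we have used at most $2n$ queries.

To \emph{scan} $v_i$, check whether $v_i\preceq v_j$ for $j=i+1,i+2,\dots,n$, and stop at the first success. Each check costs one query. A vertex other than $r$ is a leaf if and only if its scan finds nothing.

\begin{lemma}\label{lem:scan}
The scans of all $n$ vertices together cost at most $nL$ queries.
\end{lemma}

\begin{proof}
Let $v_{i_1},\dots,v_{i_s}$ be the path from $r$ to another leaf, so that $i_1<\dots<i_s$. For $j<s$, the scan of $v_{i_j}$ costs at most $i_{j+1}-i_j$, and the scan of $v_{i_s}$ costs $n-i_s$. These costs sum to less than $n$. The $L-1$ paths of this kind cover $V$.
\end{proof}

\noindent\textbf{Test statistic.} Let $R=\lceil C/\delta^2\rceil$. Draw and scan uniform vertices until $R$ of the draws have been leaves. If this takes $Y$ draws, put $\widehat L=Rn/Y$.

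\subsection{Proof of Theorem~\ref{thm:leaves}}

\paragraph{Step 1: The upper bounds.}
The variable $Y$ has mean $Rn/L$ and variance at most $R(n/L)^2$. For large $C$, Chebyshev's inequality gives $|\widehat L-L|\le\delta L/3$ with probability at least $0.95$. By Lemma~\ref{lem:scan} and Wald's identity, the scans cost at most $L\,\E Y=Rn$ queries in expectation. Abort a run after $20Rn$ of them, so that it succeeds with probability at least $0.9$. Take the median of $O(\log(1/\epsilon))$ runs, and accept if it exceeds $(1-\delta/2)\Lambda$. This gives the bound $O(n\delta^{-2}\log(1/\epsilon))$.

For the bound $O(n\Lambda)$, scan all vertices. If the scans use more than $n\Lambda$ queries, then $L>\Lambda$ by Lemma~\ref{lem:scan}, so stop and accept. Otherwise $L$ is found exactly.

\paragraph{Step 2: The lower bound.}
Put $g=\lfloor\delta\Lambda\rfloor+1$, $k=\lfloor\Lambda/4\rfloor$, $w=\Lambda-g-k$ and $M=n-k-1$. The assumptions give $M\ge n/2$ and
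\[
g\le5\Lambda/16<7\Lambda/16\le w\le M/4.
\]
Join a centre $c$ by unit edges to vertices $a_1,\dots,a_k$, where $a_j$ has label $j$. The other vertices $x_1,\dots,x_M$ are free, and $d(c,x_i)=i+1$. If $\beta_i=1$, then $x_i$ is a leaf adjacent to $c$. The $x_i$ with $\beta_i=0$ and label $j$ form a path hanging from $a_j$.

Two vertices $x,y$ with different labels are at the known distance $d(c,x)+d(c,y)$. For equal labels, the bits determine the distance. So this family hides its bits. The number of leaves is $k+\sum_i\beta_i$, which equals $\Lambda-g<(1-\delta)\Lambda$ for $w$ ones, and $\Lambda$ for $w+g$ ones. Lemma~\ref{lem:bits}, applied to the output ``reject'', gives
\[
Q_{\rm leaf}=\Omega\Big(n\min\Big\{\Lambda,\ \frac{\Lambda^2}{g^2}\log\frac1\epsilon\Big\}\Big).
\]
If $\delta\Lambda\ge1$, then $g\le2\delta\Lambda$. Otherwise $g=1$ and the minimum is $\Lambda$. The claimed bound follows in both cases.\qed

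\section{Typical distance}\label{sec:typ}

\subsection{Typical distance testing procedure}

A \emph{trial} draws three independent uniform vertices $u,v,x$, and succeeds if $d(u,x)+d(x,v)=d(u,v)$. Perform
\[
N=\Big\lceil\frac{12n}{\ell_0\delta^2}\log\frac1\epsilon\Big\rceil
\]
independent trials, and accept if more than $(1-\delta/2)N\ell_0/n$ of them succeed.

\subsection{Proof of Theorem~\ref{thm:typ}}

\paragraph{Step 1: The upper bound.}
A trial costs three queries and succeeds exactly when $x\in\overline{uv}$, which has probability $\ltyp/n$. By Bernstein's inequality and monotonicity in the success probability, each kind of error has probability at most $\exp(-\delta^2N\ell_0/(12n))\le\epsilon$.

\paragraph{Step 2: The lower bound.}
Put $s=\lceil0.6\,\ell_0\rceil$, $k=\lfloor n/(100s)\rfloor$ and $M=n-1-ks$. Attach to a centre $c$ a total of $k$ legs, each a path of $s$ vertices with unit weights. The vertices of leg $j$ have label $j$. The other $M$ vertices are free, and each is a leaf at distance $n$ from $c$. A free vertex $x$ is adjacent to $c$ if its bit is $1$, and to the far end of leg $\sigma(x)$ if its bit is $0$. As in Section~\ref{sec:leaves}, this family hides its bits.

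Let $u$ be the number of zero bits, and let $u_j$ count the free vertices attached to leg $j$. An edge that separates $y$ vertices from the other $n-y$ lies on the paths of $2y(n-y)$ ordered pairs. Summing over the edges gives
\begin{equation}\label{eq:wiener}
\ltyp=\Phi(u)-\frac{2s}{n^2}\sum_{j=1}^k\Big(u_j-\frac uk\Big)^2,
\end{equation}
where
\[
\Phi(u)=1+\frac2{n^2}\Big(M(n-1)+\sum_{i=1}^s(u+ki)\Big(n-\frac uk-i\Big)\Big).
\]
The subtracted term in \eqref{eq:wiener} is nonnegative, and its mean over $\sigma$ is at most $2s/n$.

As the constant $C$ of the theorem tends to infinity, we have, uniformly in the parameters and in $0\le u\le M$,
\[
\frac Mn=0.99+o(1),\qquad\frac{\Phi(u)}{\ell_0}=1.2\Big(\frac un+0.005\Big)+o(1).
\]
Also $\Phi'(u)=2n^{-2}\sum_{i=1}^s(n-2u/k-2i)$ lies in $[s/n,2s/n]$ for large $C$. Let $u_0$ be the least nonnegative integer with $\Phi(u_0)\ge\ell_0+20s/n$. For large $C$ we have $0.8n\le u_0\le0.85n$ and $\Phi(u_0)<\ell_0+22s/n$. Put $w=M-u_0$ and $g=\lceil2\delta n\rceil+22$. Then $g\le0.13n\le w\le M/4$. Moreover $g=O(\delta n)$, because $\delta\ge n^{-1/2}$.

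If $\beta$ has $w$ ones, then \eqref{eq:wiener} and Markov's inequality give $\ltyp\ge\ell_0$ with probability at least $0.9$. So a test accepts with probability at least $0.9\cdot2/3=3/5$. If $\beta$ has $w+g$ ones, then for every $\sigma$,
\[
\ltyp\le\Phi(u_0)-gs/n<\ell_0-2\delta s<(1-\delta)\ell_0,
\]
and a test accepts with probability at most $\epsilon$. Lemma~\ref{lem:bits}, applied to the output ``accept'', gives
\[
Q_{\rm typ}=\Omega\Big(k\min\Big\{n,\ \frac1{\delta^2}\log\frac1\epsilon\Big\}\Big)=\Omega\Big(\frac n{\ell_0\delta^2}\log\frac1\epsilon\Big),
\]
as claimed.\qed

\begin{thebibliography}{99}
\small

\bibitem{AMS} N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. System Sci.} 58, 1999.

\bibitem{BG} P. Bastide and C. Groenland. Optimal distance query reconstruction for graphs without long induced cycles. arXiv:2306.05979.

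\bibitem{BCLZ} S. Burova, F. Calvillo, G. Lugosi and P. Zwiernik. Testing properties of trees in graphical models with covariance queries. arXiv:2605.15996, 2026.

\bibitem{DLZ} L. Devroye, G. Lugosi and P. Zwiernik. Learning latent tree models with small query complexity. arXiv:2408.15624, 2024.

\bibitem{DLZtest} L. Devroye, G. Lugosi and P. Zwiernik. Property testing in graphical models: testing small separation numbers. arXiv:2405.10412, 2024.

\bibitem{EMM} E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. \emph{COLT}, 2002.

\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.} 23, 1994.

\bibitem{Hein} J. Hein. An optimal algorithm to reconstruct trees from additive distance data. \emph{Bull. Math. Biol.} 51, 1989.

\bibitem{KZZ} V. King, L. Zhang and Y. Zhou. On the complexity of distance-based evolutionary tree reconstruction. \emph{SODA}, 2003.

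\bibitem{LTZ} P. Lu, C. Tao and X. Zhang. Variance-dependent best arm identification. arXiv:2106.10417, 2021.

\bibitem{LTVZ} G. Lugosi, J. Truszkowski, V. Velona and P. Zwiernik. Learning partial correlation graphs and graphical models by covariance queries. \emph{J. Mach. Learn. Res.} 22, 2021.

\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.

\bibitem{MG} J. Misra and D. Gries. Finding repeated elements. \emph{Sci. Comput. Program.} 2, 1982.

\bibitem{NLL} M. Neykov, J. Lu and H. Liu. Combinatorial inference for graphical models. \emph{Ann. Statist.} 47, 2019.

\bibitem{OSW} A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113, 2016.

\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

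\bibitem{VV} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 2011.

\bibitem{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 2019. arXiv:1504.01227.

\bibitem{ZT} R. Zhou and C. Tian. Approximate top-$m$ arm identification with heterogeneous reward variances. arXiv:2204.05245, 2022.

\end{thebibliography}
\end{document}
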